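# When Must Attacks on Graph Neural Networks Be Heterophilous? A Resolvent–Ising Dichotomy and Its Design Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. found that every effective single-edge attack in their experiments increased heterophily, provided heterophily is measured by *predicted* labels. We ask which graph neural networks (GNNs) force this behavior on every input. We answer the question for all linear propagation rules that respond to edge insertions, with no assumption on depth, normalization or spectral form. Exactly two families remain: resolvents $(\varphi(\mathbf D)-\mathbf A)^{-1}$ with an admissible degree function $\varphi$, and correlation matrices of the Ising model. Neither has finite depth. Only the resolvents keep the property when two edges are edited, and they keep it at every budget. This singles out one architecture, a skip connection combined with normalization by the sender's degree, and yields a certificate under which homophilous edits at the target cost nothing. We also show that the guarantee cannot be extended to indirect attacks.

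## 1 Introduction

A GNN's prediction at a node can often be changed by editing one edge [16]. Such attacks tend to connect dissimilar nodes, and several defenses rely on this tendency [12]. Zhu et al. [15] proved a version of it for a two-layer linear GNN with noiseless features and uniform neighborhoods. Their theorems require the *gambit*, the node that the attacker links to the target, to be correctly classified.

Their experiments show a simpler pattern. All 587 effective attacks in their Table 2 increase heterophily with respect to the labels *predicted* on the clean graph. This includes a dataset where only half of the attacks do so with respect to the true labels.

If this pattern were a property of the model, a defender could recognize harmless edits without any ground truth. We call the property the *heterophily law* and ask which models obey it. Our contributions are:

- **Classification:** A linear GNN that responds to edge insertions obeys the law if and only if it is an admissible degree resolvent or an Ising correlation filter. Under nondegeneracy conditions, no new family appears when the direction of effective attacks may depend on degrees (§3.1).
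- **Design and Certificate:** The law for two edits forces a resolvent, and then holds for any number of edits at the target. A degree rescaling of the inputs turns personalized PageRank propagation into such a model (§3.2).
- **Failure of Standard Models:** On large bounded-degree graphs with noisy features, a linear GNN with mean aggregation violates the law at almost every target (§5).

## 2 Notation and Preliminaries

Graphs are finite, simple and undirected. We write $\mathbf A$ and $\mathbf D$ for the adjacency and degree matrices, $d_v$ for the degree of $v$, and $u\sim v$ for adjacency. Let $\mathbf A_s=\mathbf A+\mathbf I$, $\mathbf D_s=\mathbf D+\mathbf I$ and $\bar{\mathbf A}_s=\mathbf D_s^{-1}\mathbf A_s$.

**Linear GNNs.** We consider two classes and attacks after training. Each node $v$ has an input $x_v\in\mathbb R$, such as the logit difference produced by an arbitrary encoder of its features.

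**Definition 1 (Filter).** A *filter* assigns to each graph $G$ a real matrix $F(G)$ indexed by its nodes. It commutes with graph isomorphisms, satisfies $F(G\sqcup H)=F(G)\oplus F(H)$, and is positive on the one-node graph. The *scores* are $z=F(G)x$, and the predicted label of $v$ is $\operatorname{sign}(z_v)$.

Two filters are *equivalent* if corresponding rows differ by positive factors. Equivalent filters make the same predictions. When $F(G)_{vv}\neq0$, the *profile* of $v$ is its normalized row,
$$p_v^G(w)=F(G)_{vw}/F(G)_{vv}.$$

**Attacks.** An *edit* at a target $v$ inserts or deletes an edge $uv$, and $u$ is its gambit. Let $z$ and $z'$ be the scores before and after a set of edits. The set is *effective* if $z_vz'_v<0$. An edit is *homophilous* if it is an insertion with $z_uz_v>0$ or a deletion with $z_uz_v<0$. We always judge this by the clean scores $z$.

**Definition 2 (Heterophily law).** A filter is *lawful* if, for every graph and input, no single homophilous edit is effective. It is *responsive* if, for every graph and target, each insertion at the target is effective for some input.

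Responsiveness prevents the law from holding vacuously, as it does for the graph-agnostic filter $F=\mathbf I$.

**Degree resolvents.** For $\varphi:\mathbb Z_{\ge0}\to\mathbb R$, let
$$\mathbf M=\varphi(\mathbf D)-\mathbf A,\qquad R_\varphi(G)=\mathbf M^{-1},\qquad \delta(d)=\varphi(d)-\varphi(d-1).$$
Suppose $\varphi(d)>d$ for all $d$. Then $\mathbf M$ is positive definite. Consider the walk that moves from $w$ to each neighbor with probability $1/\varphi(d_w)$ and otherwise stops. The profile $p_v^G(w)$ is the probability that this walk reaches $v$ from $w$, since both solve the same linear system. We call such a $\varphi$ *admissible* if
$$\delta(d_u)\,p_v^G(u)<1\quad\text{whenever } u\sim v \text{ in a graph } G. \tag{1}$$

**Ising filters.** For $|t|<1$, draw $\sigma\in\{\pm1\}^{V(G)}$ with probability proportional to $\prod_{ij\in E(G)}(1+t\sigma_i\sigma_j)$. The *Ising filter* is $C_t(G)_{vw}=\mathbb E[\sigma_v\sigma_w]$. It is positive definite because the distribution has full support.

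## 3 Relation between the Heterophily Law & Model Architecture

We first classify the lawful filters and then derive a design from the classification. All proofs are in App. A.

### 3.1 Which GNNs Obey the Heterophily Law?

**Homophilous models: there are exactly two families.** Definition 1 allows an unrelated matrix for each isomorphism class of connected graphs. The law removes almost all of this freedom.

**Theorem 1.** *A filter is responsive and lawful if and only if it is equivalent to one of the following:*

1. ***(Resolvent)*** *$R_\varphi$ for an admissible $\varphi$;*
2. ***(Ising)*** *$C_t$ for some $0<t<1$.*

*If $\varphi(d)>d$ for all $d$ and $\varphi(d)/d$ is nonincreasing on $d\ge1$, then $\varphi$ is admissible.*

In both families, the score at one end of a path depends on the input at the other end. Hence no responsive filter of finite depth is lawful.

**Intuition.** The law forces the target's new score to be a combination of just two old scores, its own and the gambit's. Define the *gain* of a node as the weight it would receive from a new leaf attached to it. If all nodes of all graphs have the same gain, the filter can be rebuilt edge by edge and is Ising. If any two gains differ, we can probe a leaf by hanging different graphs from it. Comparing the responses shows that every profile solves the linear equations of a resolvent.

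**Heterophilous models: varying the direction gives no new family.** On heterophilous graphs, Zhu et al. [15, Thm. 2] show that the direction of effective attacks can depend on node degrees. We therefore allow it to depend on the whole graph. Call a filter *one-sided* if every insertion has a sign $\varepsilon=\varepsilon(G,u,v)\in\{\pm1\}$ such that it is never effective when $\varepsilon z_uz_v>0$.

**Theorem 2.** *Let $F$ be responsive and one-sided. Assume that every $F(G)$ is invertible and has nonzero entries on the diagonal and on the edges of $G$. Assume also that $|p_v^G(u)|<1$ when $G$ is the single edge $uv$. Then, up to nonzero row factors, $F$ is a degree resolvent or an Ising filter with $0<|t|<1$.*

### 3.2 Certifying Robustness with Sender Normalization

**The design.** With $r=\varphi(\mathbf D)z$, the resolvent is the fixed point of
$$r_v=x_v+\sum_{u\sim v}\frac{r_u}{\varphi(d_u)}. \tag{2}$$
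The ego input enters through a separate skip connection, which is the design recommended in [15]. In addition, each message is normalized by the degree of its *sender* alone.

**Theoretical analysis.** A covering map of graphs sends each neighborhood bijectively onto a neighborhood. A filter is *cover-invariant* if lifting the inputs along such a map lifts the predictions. Message passing of any depth has this property.

**Theorem 3.** *For a responsive filter, the following are equivalent:*

1. *No set of homophilous edits at a target is effective.*
2. *No set of at most two homophilous edits at a target is effective.*
3. *The filter is lawful and cover-invariant.*
4. *The filter is equivalent to $R_\varphi$ for an admissible $\varphi$.*

*Moreover, let $z=R_\varphi(G)x$ with $\varphi$ admissible and nondecreasing. A set of edits at $v$ can be effective only if*
$$\sum_{u:\ \text{the edit }uv\text{ is not homophilous}}|z_u|\;>\;(\varphi(d_v)-d_v)\,|z_v|. \tag{3}$$

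Thus Eq. (2) is the only responsive linear message-passing rule that obeys the law. Inequality (3) gives a certificate that uses only clean scores and allows arbitrarily many homophilous edits. The edits must, however, be incident to the target.

**Theorem 4.** *For every responsive lawful filter, there are a graph, an input and a target $v$ such that all scores are positive, yet inserting one edge not incident to $v$ makes the score of $v$ negative.*

**Instantiations of the design.** Both choices below are admissible and nondecreasing.

- **Laplacian smoothing**, $(\mathbf I+\lambda(\mathbf D-\mathbf A))^{-1}$ with $\lambda>0$, is equivalent to $R_\varphi$ with $\varphi(d)=d+1/\lambda$.
- **PPNP** [11], the infinite-depth limit of APPNP, uses $\alpha(\mathbf I-(1-\alpha)\mathbf D_s^{-1/2}\mathbf A_s\mathbf D_s^{-1/2})^{-1}$ with $0<\alpha<1$. This is equivalent to $R_\varphi\mathbf D_s^{1/2}$ with $\varphi(d)=(d+\alpha)/(1-\alpha)$. It is not lawful (§5.1). It becomes lawful at every budget once each input is divided by $\sqrt{d_v+1}$, using the degrees of the graph being processed.

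## 4 Related Work

**Attacks and heterophily.** The closest work is [15], from which we take the notion of a gambit and the observation about predicted labels. Homophily has been used to prune suspicious edges [12] and to make injection attacks less noticeable [7]. Other studies examine the strength of low-degree endpoints [10] and whether perturbations preserve a node's true class [8]. Bojchevski and Günnemann [4] compute certificates for PageRank-based models. These works analyze given architectures. To our knowledge, the architectures for which attacks must be heterophilous have not been characterized.

**Propagation rules and axioms.** Both families in Thm. 1 are classical. Resolvents appear as forest matrices [6] and in partially absorbing random walks [13], and their normalizations are compared in [3]. Their edge updates follow from the resolvent identity; Boldi et al. [5] use such updates to prove monotonicity properties of Katz centrality and PageRank. The Ising update (6) below is a standard tool in the study of correlation inequalities [9]. Our main contribution is the converse, that there are no other solutions.

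The insertion clause of the law resembles Young's consistency axiom for voting rules [14]. PageRank [1] and random-walk recommendation [2] have axiomatic characterizations on directed graphs, through different axioms that include invariance under graph transformations.

## 5 Analytical Evaluation

We address three questions, by calculation rather than experiment. (Q1) Do standard models violate the law? (Q2) Do violations occur when the attacker cannot choose the features? (Q3) How far does the classification extend?

### 5.1 (Q1) Standard Models Fail on Three Nodes

Take an isolated target $v$ and an edge $uw$, and insert $uv$.

For the filter $\bar{\mathbf A}_s^2$ of [15], let $(x_v,x_u,x_w)=(1,-4,6)$. All three clean scores equal $1$. The new row of $v$ is $(5,5,2)/12$, so $z'_v=-1/4$.

For PPNP, the weights on $w$ and $u$ have ratio $1/\varphi(1)$ in the old row of $u$. They have ratio $\sqrt{2/3}/\varphi(1)$ in the new row of $v$. That row therefore lies outside the span of the old rows of $u$ and $v$, and some input gives $z_u=z_v=1$ and $z'_v=-1$.

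### 5.2 (Q2) Violations Are Typical on Large Graphs

**Theorem 5.** *Fix $K\ge1$, $\Delta$ and $\mu$. Let $G_n$ be connected graphs of maximum degree at most $\Delta$, with labels $y_w\in\{\pm1\}$ and both class sizes tending to infinity. Let the inputs $x_w\sim\mathcal N(\mu y_w,1)$ be independent, and let $F=\bar{\mathbf A}_s^K$. With probability $1-o(1)$, uniformly in the target $v$, there is an effective insertion $uv$ with both $y_u=y_v$ and $z_uz_v>0$.*

The proof uses rare inputs, so convergence may be slow. For a lawful filter, the same probability is zero on every graph.

### 5.3 (Q3) Scope of the Classification

**More classes.** Apply a filter from Thm. 1 to each column of a logit matrix. After an insertion, the target's logit vector is a positive combination of the old vectors of the two endpoints. A shared top class is therefore preserved.

**Nonlinear models.** Suppose the scores vanish at $x=0$ and are differentiable there. A violation by the Jacobian consists of strict inequalities, so it persists for the model at a small multiple of the same input. Hence Thm. 1 applies to the Jacobian of a lawful model whenever that Jacobian is a responsive filter.

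**Limitations.** We do not classify nonlinear models or nonresponsive filters. Condition (1) is exact but quantifies over graphs; the closed-form condition in Thm. 1 is only sufficient.

## 6 Conclusion

Requiring effective attacks to be heterophilous in the predicted labels nearly determines a responsive linear GNN. At budget one, it must be a degree resolvent or an Ising filter. At budget two, only resolvents remain, and they satisfy the requirement at every budget. The separate ego connection proposed by Zhu et al. is thus necessary for this guarantee, together with sender normalization and unbounded depth.

## A Proofs and Discussions of Theorems

### A.1 The Algebraic Dichotomy

In this subsection, $F$ is any filter with the following two properties.

- **(P1)** $F(G)_{vw}\ne0$ whenever $w=v$ or $w\sim v$.
- **(P2)** For distinct nonadjacent $u,v$, there are $a\in\mathbb R$ and $b\ne0$ with $p_v^{G+uv}=a\,p_v^G+b\,p_u^G$.

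We write $f|_T$ for the restriction of a vector to the nodes of $T$.

**Lemma 1 (Gluing).** *Let $G=T\cup H$, where $T$ and $H$ share exactly one node $u$.*

1. *If $w\in V(H)$, then $p_w^G|_T=p_w^G(u)\,p_u^T$. In particular, $p_u^G|_T=p_u^T$.*
2. *If $w\in V(T)\setminus\{u\}$ is not adjacent to $u$, then $p_w^G|_T\in\operatorname{span}(p_w^T,p_u^T)$.*

*Proof.* For part 1, it suffices to show that $p_w^G|_T$ is a multiple of $p_u^T$; evaluating at $u$ then gives the factor. We use induction on $|E(H)|$.

Suppose $w$ has no edge in $H$. Either $w\ne u$ is isolated in $G$, or $w=u$ and $G=T\sqcup(H-u)$. Both cases follow from Definition 1. Otherwise, choose an edge $ww'$ of $H$. By (P2), $p_w^G$ is a combination of $p_w^{G-ww'}$ and $p_{w'}^{G-ww'}$, and the induction hypothesis applies to both.

For part 2, write $p_u^{G+uw}=a\,p_u^G+b\,p_w^G$ with $b\ne0$. Restricting to $T$ and applying part 1 to both $G+uw$ and $G$ gives
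$$p_u^{T+uw}=a\,p_u^T+b\,p_w^G|_T.$$
By (P2) in $T$, the left side lies in $\operatorname{span}(p_u^T,p_w^T)$. Now divide by $b$. ∎

For a graph $H$ with a node $u$, attach a new leaf $v$ to $u$ and define the *gain*
$$\gamma(H,u)=p_v^{H+uv}(u).$$
Let $t\ne0$ be the gain of the one-node graph. Suppose $H$ is joined to the rest of a graph $G$ by the single edge $uv$, with $u\in V(H)$. Lemma 1(1), with $T=H+uv$ and shared node $v$, gives
$$p_w^G(u)=\gamma(H,u)\,p_w^G(v)\qquad\text{for all }w\notin V(H). \tag{4}$$

Next let $S$ be the star with center $o$ and leaves $u_1,\dots,u_d$. Define
$$\varphi(d)=\frac{\sum_i p^S_{u_1}(u_i)}{p^S_{u_1}(o)}\quad(d\ge1),\qquad\varphi(0)=1.$$
In particular, $\varphi(1)=1/t$. A vector $f$ on any graph is *balanced at a node $o$* if
$$\varphi(d_o)f(o)=\sum_{w\sim o}f(w). \tag{5}$$
By symmetry, every leaf profile of a star is balanced at the center.

**Lemma 2.** *If $o$ lies on no cycle of $G$, then $p_w^G$ is balanced at $o$ for all $w\ne o$.*

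*Proof.* If $o$ is isolated, both sides of (5) vanish. Otherwise, $G$ is obtained from the star $S$ at $o$ by gluing disjoint graphs $H_1,\dots,H_d$ to its leaves $u_1,\dots,u_d$.

Glue them one at a time. We claim that the profiles of all the $u_i$ remain balanced at $o$. When $H_k$ is added, the profile of $u_k$ is unchanged on the old nodes, by Lemma 1(1). For $i\ne k$, the node $u_i$ is not adjacent to $u_k$. By Lemma 1(2), its new profile restricts to a combination of two old balanced profiles. This proves the claim.

Finally, let $w\in V(H_i)$. By Lemma 1(1), $p_w^G|_S$ is a multiple of $p_{u_i}^G|_S$, so it is balanced. ∎

**Lemma 3 (Two different gains).** *If $\gamma$ is not constant, then $p_w^G$ is balanced at $o$ for every graph $G$ and all $w\ne o$.*

*Proof.* Fix a rooted graph $H^*$ with gain $\gamma^*\ne t$. Let $\nu(G,o)$ count the edges of $G$ that lie on a cycle through $o$. We use induction on $\nu$, with Lemma 2 as the base case. Fix $m\ge1$ and assume the result for $\nu<m$. Each step below is proved for all pairs $(G,o)$ with $\nu=m$.

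*Step 1: $w$ lies on a cycle through $o$.* On that cycle, $w$ has a neighbor $w'\ne o$. Deleting $ww'$ decreases $\nu$ and preserves the neighbors of $o$. Hence $p_w^{G-ww'}$ and $p_{w'}^{G-ww'}$ are balanced at $o$. By (P2), so is $p_w^G$.

*Step 2: $w$ is a leaf attached to $o$.* Choose a neighbor $u$ of $o$ that lies on a cycle through $o$. Obtain $G^*$ by gluing the root of $H^*$ to $w$. This changes neither $\nu$ nor the neighbors of $o$. By Step 1, both
$$f=p_u^G\qquad\text{and}\qquad f^*=p_u^{G^*}\big|_G$$
are balanced at $o$. Since $u$ and $w$ are distinct and nonadjacent, Lemma 1(2) gives
$$f^*=\alpha f+\beta\,p_w^G$$
for some $\alpha,\beta$. By (4), $f(w)=t f(o)$ and $f^*(w)=\gamma^*f^*(o)$. Also $f^*(o)\ne0$ by (P1). Thus $f^*$ is not a multiple of $f$, so $\beta\ne0$ and $p_w^G$ is balanced.

*Step 3: arbitrary $w\ne o$.* We use a second induction, on the number of edges, among graphs with $\nu\le m$. An isolated $w$ is immediate, and a leaf attached to $o$ has been treated. Any other $w$ has a neighbor $w'\ne o$. Deleting $ww'$ does not increase $\nu$, so (P2) expresses $p_w^G$ through two balanced profiles. ∎

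Let $C_v^G$ denote row $v$ of $C_t(G)$, and let $u,v$ be distinct and nonadjacent. From $\sigma_v(1+t\sigma_u\sigma_v)=\sigma_v+t\sigma_u$ we obtain
$$q\,C_v^{G+uv}=C_v^G+t\,C_u^G,\qquad (1-t^2)\,C_v^G=q\,\big(C_v^{G+uv}-t\,C_u^{G+uv}\big), \tag{6}$$
where $q=1+tC_t(G)_{uv}>0$. The second identity follows from the first and its counterpart for $u$.

**Lemma 4 (Constant gain).** *If $\gamma\equiv t$ and $|t|<1$, then $p_v^G=C_v^G$ for all $G$ and $v$.*

*Proof.* We use induction on $|E(G)|$. If $v$ is isolated, both vectors equal the basis vector $e_v$.

Suppose $v$ is a leaf attached to $u$. By (P2), $p_v^G=a\,e_v+b\,C_u^{G-uv}$. Evaluating at $v$ and $u$ gives $a=1$ and $b=t$. This agrees with (6), where now $q=1$.

Otherwise, $v$ has distinct neighbors $u_1,u_2$. For $i=1,2$, property (P2), the induction hypothesis and (6) give
$$p_v^G\in\operatorname{span}\big(C_v^{G-u_iv},C_{u_i}^{G-u_iv}\big)=\operatorname{span}\big(C_v^G,C_{u_i}^G\big).$$
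The rows of $C_t(G)$ are independent, so these two planes meet in the line spanned by $C_v^G$. Both $p_v^G$ and $C_v^G$ equal $1$ at $v$, so they coincide. ∎

### A.2 Editing a Resolvent

**Lemma 5.** *Let $\varphi(d)>d$ for all $d$, and let $z=R_\varphi(G)x$. Obtain $G'$ by inserting the edges from $v$ to a set $S^+$ and deleting those from $v$ to a set $S^-$. Put $p=p_v^{G'}$. Then $z'_v$ is a positive multiple of*
$$p^{\mathsf T}x=a\,z_v+\sum_{u\in S^+}b_uz_u-\sum_{u\in S^-}b_uz_u, \tag{7}$$
*where, with degrees taken in $G$,*
$$a\ge\varphi(d_v)-d_v>0,\qquad b_u=\begin{cases}1-\delta(d_u+1)\,p(u),&u\in S^+,\\ 1-\delta(d_u)\,p(u),&u\in S^-.\end{cases}$$
*If $\varphi$ is admissible, every $b_u$ is positive. If $\varphi$ is nondecreasing, every $b_u$ is at most $1$.*

*Proof.* Let $\mathbf M$ be the matrix of $G$. Since $x=\mathbf Mz$ and $\mathbf M$ is symmetric, $p^{\mathsf T}x=(\mathbf Mp)^{\mathsf T}z$. In $G'$, the vector $p$ satisfies (5) at every node except $v$, and $p(v)=1$. Hence $(\mathbf Mp)_u$ equals $b_u$ on $S^+$, equals $-b_u$ on $S^-$, and vanishes at every other $u\ne v$. Since $p\le1$, the remaining entry satisfies
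$$a=\varphi(d_v)-\sum_{w\sim v\text{ in }G}p(w)\ge\varphi(d_v)-d_v.$$
The bound $b_u\le1$ for nondecreasing $\varphi$ follows from $p\ge0$.

Now let $\varphi$ be admissible. For $u\in S^+$, positivity of $b_u$ is (1) in $G'$.

For $u\in S^-$, apply this case to the single insertion of $uv$ into $G'$. It gives $p^+:=p_v^{G'+uv}=\alpha p+\beta p_u^{G'}$ with $\alpha,\beta>0$. Since $p^+(v)=1$ and profiles take values in $[0,1]$,
$$p^+(u)=\frac{\alpha p(u)+\beta}{\alpha+\beta p_u^{G'}(v)}\ge p(u).$$
If $\delta(d_u)\ge0$, then (1) in $G'+uv$ yields $\delta(d_u)p(u)\le\delta(d_u)p^+(u)<1$. If $\delta(d_u)<0$, then $b_u\ge1$. ∎

### A.3 Proofs of the Theorems

**Proof of Thm. 1.** We derive (P1) and (P2), apply the dichotomy, and then prove the converse.

**From the law to a row identity.** Let $F$ be responsive and lawful, and write $F_v$ for row $v$. We show by induction on the number of edges that $F(G)$ is nonnegative, and positive on the diagonal and on edges. Rows of isolated nodes satisfy this by Definition 1.

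Assume it for $G$, and let $u,v$ be distinct and nonadjacent. The law says that $z_u,z_v>0$ implies $z'_v\ge0$. Adding a small positive constant to $x$ and passing to the limit extends this to $z_u,z_v\ge0$. Farkas' lemma, applied at both endpoints, gives
$$F_v(G+uv)=aF_v(G)+bF_u(G),\qquad F_u(G+uv)=a'F_u(G)+b'F_v(G)$$
with nonnegative coefficients. By responsiveness, neither new row is a nonnegative multiple of the corresponding old row. Thus $b,b'>0$, and
$$F_u(G)\text{ and }F_v(G)\text{ are linearly independent.} \tag{8}$$

Suppose $aa'<bb'$. Choose $s$ with $bs>a$ and $a's<b'$. By (8), some input has $z_v=-1$ and $z_u=s$ in $G$. In $G+uv$, the score of $v$ is then positive and the score of $u$ is negative. Deleting $uv$ is therefore homophilous and effective, a contradiction.

Hence $aa'\ge bb'>0$, and $a,a'>0$. This completes the induction and proves (P1) and (P2).

**The range of $t$.** For two isolated nodes, $b/a=b'/a'=t$, so $0<t\le1$. Suppose $t=1$. On the path $v,o,u$, identity (4) and symmetry give $p_v=(1,c,c)$ and $p_u=(c,c,1)$ for some $c$. The profile of $v$ in the triangle is $\alpha p_v+\beta p_u$ with $\beta>0$, and it has equal entries at $o$ and $u$. This forces $c=1$, contradicting (8). Thus $0<t<1$.

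**The two cases.** If $\gamma$ is constant, Lemma 4 shows that $F$ is equivalent to $C_t$. Otherwise, Lemma 3 shows that $\mathbf Mp_v^G$ is a multiple of $e_v$ for all $G$ and $v$. It remains to prove that $\varphi$ is admissible.

We have $\varphi(0)=1$ and $\varphi(1)=1/t>1$. For $d\ge2$, take a connected $d$-regular graph on $n>d+1$ nodes, and let $p=p_v^G\ge0$. By (5), a zero of $p$ would spread to its neighbors and eventually to $v$. Hence $p>0$. Using $s+1/s\ge2$, we get
$$(n-1)\varphi(d)=\sum_{o\ne v}\sum_{w\sim o}\frac{p(w)}{p(o)}\ge2|E(G-v)|=(n-2)d.$$
Letting $n\to\infty$ gives $\varphi(d)\ge d$. If equality held, each $p_v^G$ would be harmonic away from $v$, and so constant by the maximum principle. This contradicts (8).

Thus $\varphi(d)>d$ for all $d$, the matrix $\mathbf M$ is positive definite, and $F$ is equivalent to $R_\varphi$. Compare $b>0$ with (7) for a single insertion. The rows of $R_\varphi(G)$ are independent, so $b_u>0$. This is exactly (1).

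**The converse.** Lawfulness of $C_t$ for $0<t<1$ follows from (6). Lawfulness of an admissible $R_\varphi$ follows from Lemma 5. Both matrices are invertible, so the clean scores can be prescribed freely. The gambit's coefficient is positive, so both filters are responsive.

**The sufficient condition.** Let $u\sim v$ and $d=d_u$. If $d=1$, then
$$\delta(1)p_v^G(u)=1-\varphi(0)/\varphi(1)<1.$$
If $d\ge2$, then $u$ has a neighbor other than $v$, where $p_v^G<1$. Hence $p_v^G(u)<d/\varphi(d)$ by (5). Monotonicity of $\varphi(d)/d$ gives $\delta(d)\le\varphi(d)/d$, and (1) follows. ∎

**Proof of Thm. 2.** Property (P1) is assumed. Since the rows are independent, the inputs with $z_v>0$ and $\varepsilon z_u>0$ are dense in the corresponding closed cone. Farkas' lemma gives
$$F_v(G+uv)=aF_v(G)+\varepsilon bF_u(G),\qquad a,b\ge0.$$
Responsiveness forces $b>0$, which proves (P2).

If $\gamma$ is constant, apply Lemma 4. Otherwise, let $P$ be the invertible matrix with columns $p_v^G$. By Lemma 3, $\mathbf MP$ is diagonal. No row of $\mathbf M$ is zero, since each node has a neighbor or has diagonal entry $\varphi(0)=1$. Therefore no row of $\mathbf MP$ is zero. It follows that $\mathbf M$ is invertible and that each $p_v^G$ is a nonzero multiple of $\mathbf M^{-1}e_v$. ∎

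**Proof of Thm. 3.** Lemma 5 gives both the implication $4\Rightarrow1$ and inequality (3). The implication $1\Rightarrow2$ is immediate. The equation $\mathbf Mz=x$ lifts along covering maps, so $4\Rightarrow3$. Statements 2 and 3 each imply lawfulness. By Thm. 1, it remains to show that $C_t$ satisfies neither when $0<t<1$.

**Two edits.** Take the star with center $o$ and leaves $v,u_1,u_2$. The vector $Q(w)=\mathbb E[\sigma_v\sigma_{u_1}\sigma_{u_2}\sigma_w]$ equals $t^2$ at each leaf and $t^3$ at $o$. Checking these entries gives
$$Q=t^2(C_v+C_{u_1}+C_{u_2})-2t^3C_o. \tag{9}$$
After inserting $vu_1$ and $vu_2$, the row of $v$ is a positive multiple of $C_v+tC_{u_1}+tC_{u_2}+t^2Q$. Thus $z'_v$ has the sign of
$$(1+t^4)z_v+(t+t^4)(z_{u_1}+z_{u_2})-2t^5z_o.$$
Take all leaf scores equal to $1$ and $z_o$ large. Both insertions are homophilous, and together they are effective.

**Covers.** Take a triangle with a leaf $v$ attached at $u$, and an input supported on $\{u,v\}$. Then $z_v=x_v+tx_u$. This graph is covered by a hexagon with leaves at two opposite nodes. Those nodes have correlation $c=2t^3/(1+t^6)>0$. A lift of $v$ therefore has score
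$$(1+t^2c)x_v+t(1+c)x_u.$$
The two linear forms are not proportional, so their signs differ for some input. ∎

**Proof of Thm. 4.** By Thm. 1 there are two cases. In both, the clean scores can be prescribed freely. It suffices to find an insertion not incident to $v$ after which $z'_v$ has a negative coefficient on some clean score. We then make that score large and set the others to $1$.

For $C_t$, insert $u_1u_2$ in the star above. The new row of $v$ is a positive multiple of $C_v+tQ$. By (9), the coefficient of $z_o$ is negative.

For $R_\varphi$, put $t=1/\varphi(1)<1$. Since $\varphi(d)>d$ for all $d$, some $d\ge1$ has $\delta(d+1)>t$. Let $G$ consist of an isolated node $u$ and a star with center $o$ and $d$ leaves, one of which is $v$. Insert $ou$ and let $p=p_v^{G+ou}$. Balance at $u$ gives $p(u)=tp(o)$. Balance at $o$ then gives, for the matrix $\mathbf M$ of $G$,
$$(\mathbf Mp)_o=\big(t-\delta(d+1)\big)p(o)<0.$$
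This is the coefficient of $z_o$ in $p^{\mathsf T}x=(\mathbf Mp)^{\mathsf T}z$. ∎

**Proof of Thm. 5.** Let $B(w)$ be the ball of radius $K$ around $w$ in $G_n$. Degrees are bounded, so we can greedily choose $m_n\to\infty$ nodes $u_i$ of class $y_v$ whose balls are disjoint from each other and from $B(v)$. For large $n$, connectivity gives a node $w_i$ at distance exactly $K$ from each $u_i$.

The matrices $F(G_n)$ and $F(G_n+u_iv)$ are stochastic. With $c=(\Delta+2)^{-K}$, we have
$$F(G_n)_{u_iw_i}\ge c,\qquad F(G_n+u_iv)_{vu_i}\ge c.$$
The new row of $v$ is supported on $(B(v)\cup B(u_i))\setminus\{w_i\}$.

Fix $L>0$ and condition on the inputs in $B(v)$. Suppose they lie in $[-L,L]$ and $z_v>0$. Let $E_i$ be the event that
$$x_{u_i}\in[-3L/c,\,-2L/c],\qquad x_{w_i}\ge4L/c^2,$$
and all other inputs in $B(u_i)$ lie in $[-L,L]$. On $E_i$,
$$z_{u_i}\ge4L/c-3L/c>0,\qquad z'_v\le L-2L<0,$$
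so $u_iv$ is the required insertion. If $z_v<0$, reverse the signs in $E_i$. The case $z_v=0$ has probability zero.

The events $E_i$ are conditionally independent. Each has probability at least some $\eta=\eta(L,K,\Delta,\mu)>0$. The failure probability is therefore at most
$$(\Delta+1)^K\Pr\big(|\mathcal N(\mu,1)|>L\big)+(1-\eta)^{m_n}.$$
Let $n\to\infty$ and then $L\to\infty$. ∎
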